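\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\hp}{\widehat p}
\newcommand{\hv}{\widehat v}
\newcommand{\tx}{\widetilde x}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dist}{dist}

\title{A Priori Convergence of \emph{nlKrylov} Methods\\ with Automatic Restarts}
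\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local convergence theorem of Werner, Wan, and Mi\k{e}dlar for nonlinear GCR-type Krylov (\textit{nlKrylov}) methods assumes an inequality for the computed search spaces in every iteration. We show that, with an automatic restart of the kind used in their implementation, a condition on the inner solver suffices. Let the function be continuously differentiable and the inner relative residuals be at most $\sigma<1$. For every truncation window and restart tolerance, the method then converges locally to a root with nonsingular Jacobian, with r-factor at most $\sigma$, and this bound is attained. With a slightly modified Armijo rule, any limit point with nonsingular Jacobian is a root and is the limit of the iterates. For singular problems, we stop LSQR (or GMRES, if the Jacobians are symmetric) as soon as a fixed relative tolerance is met. The damped method then converges to a root from a full neighborhood of any root of a real analytic map. At roots of $C^2$ maps that satisfy a second-order condition, it converges r-linearly. Without restarts, the undamped method can fail to converge locally even if all inner systems are solved exactly.
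\end{abstract}

\section{Introduction}
Many computations in science and engineering lead to the problem of finding $x\in\RR^n$ with
\begin{equation}\label{eq:root}
f(x)=0,\qquad f:\RR^n\to\RR^n\ \text{continuously differentiable}.
\end{equation}
Inexact Newton methods for \eqref{eq:root} have a theory that the user can act on. If every Newton equation is solved with relative residual at most $\sigma<1$, they converge locally to roots with nonsingular Jacobian \cite{DES}, and backtracking yields a global theory \cite{EW}. The nonlinear truncated GCR method of He, Tang, Zhao, Saad, and Xi \cite{He} and its nested generalizations, the \textit{nlKrylov} methods of Werner, Wan, and Mi\k{e}dlar \cite{WWM}, also reuse earlier search directions. These were computed with other Jacobians, and the Gram--Schmidt process passes their errors on to all later directions.

The existing analyses assume that this effect is harmless. In \cite[Theorem~4.5]{He}, an exact line search is combined with uniform bounds on the model error and on the linearized residual. The main theorem of \cite{WWM}, Theorem~5.2, needs no line search and only asks that the sum of these two relative quantities stay below a constant $c<1$. Its authors point out that this hypothesis cannot be checked in advance and gives no guarantee for a particular solver \cite[Remark~5.1]{WWM}. Local guarantees are known for related methods, for example for Anderson acceleration of contractions with bounded coefficients \cite{TK}, and for Anderson mixing with cycles of bounded length and a positive definite Jacobian \cite{Wei}. They do not cover a truncated orthogonalization that may run indefinitely.

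At singular roots, Newton-type methods are usually shown to converge from cones or starlike domains \cite{DKK,Gri,IKS,KX}. In this tradition, \cite[Theorem~5.6]{WWM} treats a one-dimensional null space and starting points in a cone, and it assumes that the outer steps solve the Newton equation up to $\cO(\|f(x_j)\|^2)$. Convergence from a full neighborhood of a root of an analytic map is known for a Levenberg--Marquardt method with suitable regularization \cite{AAFV}.

\paragraph{Contributions and Outline.}
We replace the hypotheses on the outer iteration by hypotheses on the inner solver. The tool is the automatic restart of \cite[\S6.2]{WWM}, which Tang et al.\ \cite{Tang} devised to monitor rounding errors. We show that its weights also bound the errors due to outdated Jacobians and force them to fade geometrically, even if no restart is triggered. For the restarted method (Algorithm~\ref{alg}) with inner relative residuals at most $\sigma<1$, we obtain the following.
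\begin{enumerate}
\item Near a root with nonsingular Jacobian, the method converges with r-factor at most $\sigma$, with or without damping (Theorem~\ref{thm:local}). The factor is sharp (Proposition~\ref{prop:sharp}). For nlGCR, nlGMRESR, nlLGMRES and nlGCRO, the hypothesis follows from a condition on $J_f(x^*)$ alone (Corollary~\ref{cor}).
\item With damping and any starting point, a limit point with nonsingular Jacobian is a root, and the whole sequence converges to it at this rate (Theorem~\ref{thm:global}).
\item With damping and an inner solver stopped at a fixed tolerance, the method converges from a full neighborhood of singular roots (Theorem~\ref{thm:singular}). For LSQR, and for GMRES with symmetric Jacobians, this covers every root of an analytic map, where the limit may be a nearby root. It also covers null spaces of any dimension under a second-order condition. For nonsymmetric GMRES, it covers the singularities of \cite[Assumption~2]{WWM}.
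\end{enumerate}
The theorems of \cite{WWM} concern the undamped method without restarts. For that method, inner accuracy alone cannot guarantee local convergence (Proposition~\ref{prop:fail}). Section~\ref{sec:back} states the algorithm, Section~\ref{sec:model} estimates its linear model, Section~\ref{sec:conv} contains the convergence theory, and Section~\ref{sec:ex} gives the examples.

\paragraph{Notation.}
We write $J_j=J_f(x_j)$ and $r_j=-f(x_j)$. Unmarked norms are Euclidean or spectral, $\ran(V)$ is the range of $V$, and $\cK_m(A,r)=\spann\{r,\dots,A^{m-1}r\}$. The r-factor of a sequence $x_j\to x^*$ is $\limsup_j\|x_j-x^*\|^{1/j}$. Arithmetic and Jacobian-vector products are exact, and inner solvers start from zero. The iteration stops if $r_j=0$. Asymptotic statements refer to runs that do not stop.

\section{Background}\label{sec:back}
\subsection{The nlKrylov framework}
An \textit{nlKrylov}($k$) method stores at most $k$ pairs $(p_i,v_i)$, $i\in I_j$, as the columns of $P_j$ and $V_j$, where $V_j^TV_j=I$. In step $j$, a subroutine $\mathcal{SR}_j$ supplies a direction $\hp_j$. The vector $\hv_j=J_j\hp_j$ is orthogonalized against $V_{j-1}$, and the same combination is applied to $\hp_j$. The update direction is $d_j=P_jy_j$ with $y_j=V_j^Tr_j$. We put
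\[
\Pi_j=V_jV_j^T,\qquad \Pi_{-1}=0,\qquad W_j=J_jP_j-V_j .
\]
The choice $\hp_j=r_j$ gives nlGCR($k$), and $m$ steps of GMRES for $J_jp=r_j$ give nlGMRESR($m,k$). In nlLGMRES($m,k$), the residual of this system is minimized over a space containing $\cK_m(J_j,r_j)$ and $\ran(P_{j-1})$. In nlGCRO($m,k$), GMRES is applied to $(I-\Pi_{j-1})J_jp=(I-\Pi_{j-1})r_j$. In this notation, \cite[Theorem~5.2]{WWM} assumes that
\begin{equation}\label{eq:old}
\frac{\|W_jy_j\|}{\|r_j\|}+\frac{\|(I-\Pi_j)r_j\|}{\|r_j\|}\le c<1\qquad\text{for all }j.
\end{equation}

\subsection{Automatic restarts and damping}
Algorithm~\ref{alg} attaches a weight $w_i$ to each pair and discards the basis when a weight exceeds $\tau$. Every step is either \emph{ordinary} or a \emph{restart}.

\begin{algorithm}[ht]
\caption{nlKrylov($k$) with automatic restarts}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\RR^n$, $k\in\mathbb N$, $C>0$, $\tau>0$, subroutine $\mathcal{SR}$; set $I_{-1}=\emptyset$
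\FOR{$j=0,1,\dots$ while $r_j\neq0$}
\STATE $\hp_j=\mathcal{SR}_j(r_j,J_j)$,\quad $\hv_j=J_j\hp_j$,\quad $\beta_i=\langle\hv_j,v_i\rangle$ for $i\in I_{j-1}$
\STATE $\nu_j=\|\hv_j-\sum_i\beta_iv_i\|$,\quad $w_j=(C\|\hp_j\|_\infty+\sum_i|\beta_i|w_i)/\nu_j$\quad ($w_j=\infty$ if $\nu_j=0$)
\IF{$j\ge1$ and $\max\{w_{j-1},w_j\}\le\tau$}
\STATE \emph{Ordinary step:} $p_j=(\hp_j-\sum_i\beta_ip_i)/\nu_j$,\quad $v_j=(\hv_j-\sum_i\beta_iv_i)/\nu_j$
\STATE Let $I_j$ be $I_{j-1}\cup\{j\}$, with the oldest index removed if there are more than $k$
\ELSE
\STATE \emph{Restart:} if $\mathcal{SR}_j$ uses the outer basis, recompute $\hp_j,\hv_j$ with an empty basis
\STATE $\nu_j=\|\hv_j\|$,\quad $p_j=\hp_j/\nu_j$,\quad $v_j=\hv_j/\nu_j$,\quad $w_j=C\|p_j\|_\infty$,\quad $I_j=\{j\}$
\ENDIF
\STATE $y_j=V_j^Tr_j$,\quad $d_j=P_jy_j$,\quad $x_{j+1}=x_j+\alpha_jd_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The restart rule departs from \cite[\S6.2]{WWM} in three details. The recomputation in line~8 is added, and we need it only for nlGCRO. The first step counts as a restart instead of having $w_0=0$. Finally, $w_{j-1}$ is tested as well, which has no effect if $C\|J_{j-1}^{-1}\|\le\tau$. By Remark~\ref{rem:rule}, the last two details do not matter for the local theorem.

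The \emph{undamped} method uses $\alpha_j=1$. For the \emph{damped} method, fix $c_1\in(0,\frac14]$ and let $\zeta_j=\langle r_j,J_jd_j\rangle$. If $\zeta_j=0$, set $\alpha_j=0$. Otherwise, $\alpha_j$ is the first of the numbers $\alpha=\operatorname{sign}(\zeta_j)2^{-i}$, $i=0,1,\dots$, with
\begin{equation}\label{eq:armijo}
\|f(x_j+\alpha d_j)\|^2\le\|r_j\|^2-c_1\big(\alpha\zeta_j+\alpha^2\|y_j\|^2\big).
\end{equation}
The search terminates because the left side has derivative $-2\zeta_j$ at $\alpha=0$. This is the Armijo rule with sign reversal of \cite[\S6.3]{WWM}, except that we use the exact $\zeta_j$, always start at $|\alpha|=1$, and add a quadratic term as in derivative-free line searches \cite{DGG}. In all cases,
\begin{equation}\label{eq:decrease}
c_1\big(|\alpha_j\zeta_j|+\alpha_j^2\|y_j\|^2\big)\le\|r_j\|^2-\|r_{j+1}\|^2 .
\end{equation}

\section{From restart weights to an accurate linear model}\label{sec:model}
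Scaling $C$ and $\tau$ by a common factor does not change the iterates. We therefore take $C=\sqrt n$, so that $\|u\|\le C\|u\|_\infty$, and we put $T=\sqrt k\,\tau$.

\subsection{Outdated Jacobians are forgotten}
\begin{lemma}\label{lem:fade}
At a restart, $W_j=0$, and $\|P_j\|\le\|J_j^{-1}\|$ if $J_j$ is nonsingular. At an ordinary step, $\|P_j\|\le T$. Moreover, let $0\le s\le j$, $\varepsilon=\max_{s\le i\le j}\|J_i-J_j\|$ and $L\ge\max\{1/\tau,\|J_s\|,\dots,\|J_j\|\}$. If $s=0$, then $\|W_j\|\le T\varepsilon$. If $j-s\ge(\ell+1)k$ for an integer $\ell\ge0$, then
\begin{equation}\label{eq:fade}
\|W_j\|\le T\Big(\varepsilon+2L\big(1-\tfrac1{\tau L}\big)^\ell\Big).
\end{equation}
\end{lemma}
\begin{proof}
At a restart, $J_jp_j=v_j$, which gives the first claims. Let step $j$ be ordinary. Then $w_i\le\tau$ for all $i\in I_j$. Comparing the recurrences for $p_i$ and $w_i$ shows that $\|p_i\|\le w_i$ for all $i$. Hence $\|P_j\|\le T$.

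Put $\kappa_i=\|J_jp_i-v_i\|/w_i$, and let $s\le i\le j$. Since $\nu_i\le\|\hv_i\|\le LC\|\hp_i\|_\infty$, we have
\[
w_i\ge C\|\hp_i\|_\infty/\nu_i\ge1/L,\qquad\text{and so}\qquad\kappa_i\le L+1/w_i\le2L .
\]
If step $i$ is a restart, then $\kappa_i\le\varepsilon$. If it is ordinary, then, with the coefficients $\beta_h$ of that step,
\[
\nu_i(J_jp_i-v_i)=(J_j-J_i)\hp_i-\sum_{h\in I_{i-1}}\beta_h(J_jp_h-v_h).
\]
Taking norms and dividing by $\nu_iw_i=C\|\hp_i\|_\infty+\sum_h|\beta_h|w_h$ gives
\[
\kappa_i\le\lambda_i\varepsilon+(1-\lambda_i)\max_{h\in I_{i-1}}\kappa_h,\qquad
\lambda_i=\frac{C\|\hp_i\|_\infty}{\nu_iw_i}\in\Big[\frac1{\tau L},1\Big].
\]
For $s=0$, induction on $i$ yields $\kappa_i\le\varepsilon$. In general, $I_{i-1}\subset\{i-k,\dots,i-1\}$, so induction on $\ell$ yields $\kappa_i\le\varepsilon+2L(1-\frac1{\tau L})^\ell$ for $s+\ell k\le i\le j$. Both bounds follow, since $W_j$ has at most $k$ columns, of norms $w_i\kappa_i\le\tau\kappa_i$, $i\in I_j$.
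\end{proof}

\subsection{The effect of truncation}
Let $\cU_j=\spann\{\hv_j\}$ at a restart and $\cU_j=\ran(V_{j-1})+\spann\{\hv_j\}$ at an ordinary step. We measure the quality of the subroutine by
\begin{equation}\label{eq:sigma}
\sigma_j:=\frac{\dist(r_j,\cU_j)}{\|r_j\|}\le\frac{\|r_j-J_j\hp_j\|}{\|r_j\|}.
\end{equation}
If $\sigma_j<1$ at a restart, then $\hv_j\ne0$, so the step is well defined. At an ordinary step, $\cU_j$ is either $\ran(V_j)$ or the orthogonal sum of $\ran(V_j)$ and the span of the discarded column $v_{j-k}$ of $V_{j-1}$. Consequently, in every step,
\begin{equation}\label{eq:drop}
\|(I-\Pi_j)r_j\|^2\le\sigma_j^2\|r_j\|^2+\|\Pi_{j-1}r_j\|^2,
\end{equation}
and the last term can be omitted at a restart. Because of this term, an individual step may make no progress (Remark~\ref{rem:stall}). We will therefore consider two steps at a time.

\subsection{Progress of the damped method}
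Define
\[
e_j(\alpha)=W_jy_j+\int_0^1\big(J_f(x_j+t\alpha d_j)-J_j\big)d_j\,dt,
\]
so that
\begin{equation}\label{eq:model}
-f(x_j+\alpha d_j)=r_j-\alpha\Pi_jr_j-\alpha e_j(\alpha).
\end{equation}

\begin{lemma}\label{lem:ls}
Let $y_j\ne0$ and $\bar\alpha\in(0,1]$, and suppose that $\|e_j(\alpha)\|\le\|y_j\|^2/(8\|r_j\|)$ for $0\le\alpha\le\bar\alpha$. Then the damped method has $\alpha_j\ge\bar\alpha/2$, with $\alpha_j=1$ if $\bar\alpha=1$, and
$\|r_{j+1}\|^2\le\|r_j\|^2-\frac14c_1\bar\alpha\|y_j\|^2$.
\end{lemma}
\begin{proof}
We have $\zeta_j=\|y_j\|^2+\langle r_j,e_j(0)\rangle\in[\frac78\|y_j\|^2,\frac98\|y_j\|^2]$. For $0<\alpha\le\bar\alpha$, we use \eqref{eq:model}, $\|r_j-\alpha\Pi_jr_j\|^2\le\|r_j\|^2-\alpha\|y_j\|^2$ and $\|y_j\|\le\|r_j\|$ to obtain
\[
\|f(x_j+\alpha d_j)\|^2\le\|r_j\|^2-\big(1-\tfrac14-\tfrac1{64}\big)\alpha\|y_j\|^2 .
\]
Since $\frac{47}{64}\ge\frac{17}{8}c_1$, all these $\alpha$ satisfy \eqref{eq:armijo}. This gives the claims on $\alpha_j$, and \eqref{eq:decrease} gives the last one.
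\end{proof}

The direction $d_j$ need not be a descent direction. Nevertheless, the method cannot stall for long, because short steps give the model time to recover.

\begin{lemma}\label{lem:run}
Let $\cB\subset\RR^n$ be compact, $\rho_0>0$ and $\sigma\in[0,1)$. There are $N\in\mathbb N$ and $\chi\in(0,1)$ with the following property. If, in the damped method, $x_s\in\cB$, $\|r_s\|\le\rho_0$, and the steps $j=s,\dots,s+N-1$ are ordinary with $\sigma_j\le\sigma$, then $\|r_{s+N}\|^2\le(1-\chi)\|r_s\|^2$.
\end{lemma}
\begin{proof}
Let $\gamma=\sqrt{1-\sigma^2}$, and let $L\ge1/\tau$ bound $\|J_f\|$ on $\cB'=\{x:\dist(x,\cB)\le2\}$. Choose $\ell$ with $2LT(1-\frac1{\tau L})^\ell\le\gamma/96$. Choose $\delta\in(0,1]$ such that $T\|J_f(x)-J_f(x')\|\le\gamma/96$ for all $x,x'\in\cB'$ with $\|x-x'\|\le\delta$. Put $N=(\ell+1)k+2$ and $\bar\alpha=\min\{1,\delta/(T\rho_0)\}$. Finally, choose $h\in(0,\bar\alpha\gamma/8)$ with $NTh\rho_0\le\delta$ and $LTh\le\gamma/4$, and put $\chi=c_1h^2$.

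Suppose that the conclusion fails. By \eqref{eq:decrease},
\begin{equation}\label{eq:short}
|\alpha_i|\,\|y_i\|\le h\|r_s\|,\qquad\|x_{i+1}-x_i\|\le Th\|r_s\|\qquad(s\le i<s+N).
\end{equation}
Thus $x_s,\dots,x_{s+N}$ lie within $\delta$ of each other. For $j=s+N-1$, we have $\|r_j\|\ge\frac34\|r_s\|$ and $\|r_j-r_{j-1}\|\le\frac\gamma4\|r_s\|$. Since $\|(I-\Pi_j)r_j\|^2=\|r_j\|^2-\|y_j\|^2$, inequality \eqref{eq:drop} gives
\[
\tfrac34\gamma\|r_s\|\le\gamma\|r_j\|\le\|y_j\|+\|\Pi_{j-1}r_j\|\le\|y_j\|+\|y_{j-1}\|+\tfrac\gamma4\|r_s\|.
\]
Hence $\|y_i\|\ge\frac\gamma4\|r_s\|$ for some $i\in\{j-1,j\}$. For this $i$, \eqref{eq:fade} gives $\|W_i\|\le\gamma/48$. For $0\le\alpha\le\bar\alpha$, we have $\|\alpha d_i\|\le\delta$, and therefore
\[
\|e_i(\alpha)\|\le\Big(\frac\gamma{48}+\frac\gamma{96}\Big)\|y_i\|=\frac{\gamma}{32}\|y_i\|\le\frac{\|y_i\|^2}{8\|r_i\|}.
\]
Lemma~\ref{lem:ls} now yields $\alpha_i\|y_i\|\ge\bar\alpha\gamma\|r_s\|/8$, which contradicts \eqref{eq:short}.
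\end{proof}

\section{Convergence analysis of restarted nlKrylov methods}\label{sec:conv}
Throughout this section, $k\in\mathbb N$ and $\tau>0$ are arbitrary.

\subsection{Problems with nonsingular Jacobian}
Our hypothesis refers to a set $\Omega\subset\RR^n$.
\begin{assumption}\label{ass}
There is a constant $\sigma<1$ such that, in every run, $\sigma_j\le\sigma$ whenever $x_j\in\Omega$.
\end{assumption}
\begin{remark}
By \eqref{eq:sigma}, the usual stopping test of an inner solver enforces Assumption~\ref{ass}. Also, for $j=0$, condition \eqref{eq:old} reads $\sigma_0\le c$. If the subroutine depends only on $r_j$ and $J_j$, then Assumption~\ref{ass} holds as soon as \eqref{eq:old} holds in the \emph{first} step from every point of $\Omega$.
\end{remark}

\begin{theorem}\label{thm:local}
Let $f(x^*)=0$ with $J_f(x^*)$ nonsingular, and let Assumption~\ref{ass} hold on a neighborhood $\Omega$ of $x^*$. For every $q\in(\sigma,1)$, there is a neighborhood of $x^*$ from which Algorithm~\ref{alg}, undamped or damped, is well defined and converges to $x^*$, with $\|r_j\|\le q^j\|r_0\|$ for all $j$. Moreover,
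\begin{equation}\label{eq:rate}
\|W_j\|\to0\qquad\text{and}\qquad\limsup_{j\to\infty}\|x_j-x^*\|^{1/j}\le\limsup_{j\to\infty}\sigma_j\le\sigma .
\end{equation}
In particular, the convergence is r-superlinear if $\sigma_j\to0$.
\end{theorem}
\begin{proof}
Choose $K\ge T$ and a closed ball $\cB\subset\Omega$ with center $x^*$ and radius $R$ such that
\begin{equation}\label{eq:ball}
\|J_f(x)^{-1}\|\le K,\qquad\|x-x^*\|\le K\|f(x)\|\qquad(x\in\cB).
\end{equation}
If $x_j\in\cB$, then $\|P_j\|\le K$ by Lemma~\ref{lem:fade}. Hence $\|e_j(\alpha)\|\le\varepsilon_j\|y_j\|$ for $|\alpha|\le1$, where
\[
\varepsilon_j=\|W_j\|+K\max_{|t|\le1}\|J_f(x_j+td_j)-J_j\| .
\]
We claim that
\begin{equation}\label{eq:near}
\|r_{j+1}-(I-\Pi_j)r_j\|\le17\varepsilon_j\|r_j\| .
\end{equation}
By \eqref{eq:model}, the vector on the left equals $(1-\alpha_j)\Pi_jr_j-\alpha_je_j(\alpha_j)$. This proves the claim if $\alpha_j=1$. If $\alpha_j\ne1$, then Lemma~\ref{lem:ls} with $\bar\alpha=1$ forces $\|\Pi_jr_j\|=\|y_j\|\le8\varepsilon_j\|r_j\|$, and the claim follows from $|\alpha_j|\le1$.

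In particular, $\|\Pi_jr_{j+1}\|\le17\varepsilon_j\|r_j\|$. Combining this bound for the previous step with \eqref{eq:drop} and \eqref{eq:near}, we find, for $x_{j-1},x_j\in\cB$,
\begin{equation}\label{eq:two}
\|r_{j+1}\|\le(\sigma_j+17\varepsilon_j)\|r_j\|+17\varepsilon_{j-1}\|r_{j-1}\| .
\end{equation}
The last term is absent for $j=0$.

Choose $\varepsilon>0$ with $\sigma+34K\varepsilon(1+1/q)\le q$, and reduce $R$ so that $\|J_f(x)-J_f(x')\|\le\varepsilon$ on $\cB$. Let $x_0\in\cB$ satisfy $2K\|r_0\|\le R$. Suppose that $x_i\in\cB$ and $\|r_i\|\le q^i\|r_0\|$ for all $i\le j$. For these $i$ and $|t|\le1$,
\begin{equation}\label{eq:trap}
\|x_i+td_i-x^*\|\le2K\|r_i\|\le R .
\end{equation}
Thus $x_{j+1}\in\cB$, and Lemma~\ref{lem:fade} with $s=0$ gives $\varepsilon_i\le2K\varepsilon$. Now \eqref{eq:two} yields $\|r_{j+1}\|\le q^{j+1}\|r_0\|$. This completes the induction, and $x_j\to x^*$ by \eqref{eq:ball}.

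To prove \eqref{eq:rate}, we use only that $x_j\to x^*$. Then $J_j\to J_f(x^*)$, and \eqref{eq:fade} with $s=\lfloor j/2\rfloor$ shows that $\|W_j\|\to0$. Since $d_j\to0$, also $\varepsilon_j\to0$. For any $q'>\limsup_j\sigma_j$, we thus have $\sigma_j+17\varepsilon_j+17\varepsilon_{j-1}/q'\le q'$ for large $j$. Induction in \eqref{eq:two} gives $\|r_j\|=\cO((q')^j)$, and \eqref{eq:ball} finishes the proof.
\end{proof}

\begin{remark}\label{rem:rule}
Theorem~\ref{thm:local} also holds for the rule of \cite[\S6.2]{WWM}, where $w_0=0$ and only $w_j$ is tested. Fix a ball around $x^*$ on which $\|J_f\|\le L$ and $\|J_f^{-1}\|\le K_0$. Let $w_j'$ be the weights of the same run, computed from $w_0'=C\|p_0\|_\infty$. While the iterates stay in the ball, $|\beta_0|w_0'\le\sqrt nK_0L\cdot C\|\hp_j\|_\infty$, so induction gives $w_j'\le(1+\sqrt nK_0L)w_j$ for $j\ge1$. Hence all $w'_j$ are at most $\tau'=(1+\sqrt nK_0L)\max\{\tau,CK_0\}$. The proof of Lemma~\ref{lem:fade} does not use the reason for a restart, so it applies with $w'_j$ and $\tau'$.
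\end{remark}

The next theorem is the counterpart of the theorem of Eisenstat and Walker \cite{EW} on inexact Newton backtracking.

\begin{theorem}\label{thm:global}
Let $x_0\in\RR^n$, and let Assumption~\ref{ass} hold on $\Omega=\{x:\|f(x)\|\le\|f(x_0)\|\}$. If the iterates of the damped method have a limit point $x^*$ with $J_f(x^*)$ nonsingular, then $f(x^*)=0$, $x_j\to x^*$, and \eqref{eq:rate} holds.
\end{theorem}
\begin{proof}
By \eqref{eq:decrease}, the iterates stay in $\Omega$, the norms $\|r_j\|$ decrease to $\rho=\|f(x^*)\|$, and $\alpha_j\|y_j\|\to0$. Choose $K\ge T$ and a closed ball $\cB$ around $x^*$ on which $\|J_f^{-1}\|\le K$. For $x_j\in\cB$, we have $\|x_{j+1}-x_j\|\le K|\alpha_j|\|y_j\|$. So if $x_s\to x^*$ along a subsequence, then $x_{s+i}\to x^*$ along this subsequence for every fixed $i\ge0$.

Suppose that $\rho>0$, and take $N$ from Lemma~\ref{lem:run} with $\rho_0=\|r_0\|$. As $\|r_{s+N}\|/\|r_s\|\to1$, for large $s$ in the subsequence one of the steps $s,\dots,s+N-1$ is a restart. Thus $x_j\to x^*$ along a sequence of restarts. At these steps, $W_j=0$, $\|y_j\|\ge\gamma\|r_j\|$ with $\gamma=\sqrt{1-\sigma^2}$, and $\|d_j\|\le K\|y_j\|\le K\|r_0\|$. By continuity of $J_f$, there is $\bar\alpha\in(0,1]$ such that, for all large $j$ in this sequence and $0\le\alpha\le\bar\alpha$,
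\[
\|e_j(\alpha)\|\le\gamma\|y_j\|/8\le\|y_j\|^2/(8\|r_j\|).
\]
Lemma~\ref{lem:ls} gives $\alpha_j\|y_j\|\ge\bar\alpha\gamma\rho/2$, a contradiction. Hence $\rho=0$.

We may now choose $K$ and $\cB$, of radius $R$, so that \eqref{eq:ball} holds. Some iterate satisfies $x_j\in\cB$ and $2K\|r_j\|\le R$. By \eqref{eq:trap} and the monotonicity of $\|r_j\|$, all later iterates do so as well. Therefore $\|x_j-x^*\|\le K\|r_j\|\to0$, and the last part of the proof of Theorem~\ref{thm:local} gives \eqref{eq:rate}.
\end{proof}

For a fixed number $m$ of inner steps, the relevant quantities are the worst-case GMRES factor \cite{FLT} and Elman's bound,
\[
\psi_m(A)=\max_{\|r\|=1}\ \min_{p\in\cK_m(A,r)}\|r-Ap\|,\qquad
\widetilde\psi_m(A)=\Big(1-\min_{\|u\|=1}\frac{(u^TAu)^2}{\|A\|^2}\Big)^{m/2},
\]
with $\widetilde\psi_m(0)=1$. One has $\psi_m\le\widetilde\psi_m$ \cite{EES}, and $\widetilde\psi_m(A)<1$ exactly if $A+A^T$ is definite.

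\begin{corollary}\label{cor}
Let $\psi=\psi_1$ for nlGCR($k$), let $\psi=\psi_m$ for nlGMRESR($m,k$) and nlLGMRES($m,k$), and let $\psi=\widetilde\psi_m$ for nlGCRO($m,k$), each run as in Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] If $f(x^*)=0$ and $\psi(J_f(x^*))<1$, then the undamped and the damped method converge locally to $x^*$, with r-factor at most $\psi(J_f(x^*))$.
\item[(b)] If $\{x:\|f(x)\|\le\|f(x_0)\|\}$ is bounded and $\psi(J_f(x))<1$ on this set, then the damped method converges from $x_0$ to a root $x^*$, with r-factor at most $\psi(J_f(x^*))$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\sigma_j\le\psi(J_j)$. For the first three methods, this follows from the definitions. For nlGCRO, let $\Pi=\Pi_{j-1}$ at an ordinary step and $\Pi=0$ at a restart. Then $\dist(r_j,\cU_j)\le\|(I-\Pi)(r_j-J_j\hp_j)\|$. The right side is a GMRES residual norm for the compression of $J_j$ to $\ran(I-\Pi)$, and compression does not increase $\widetilde\psi_m$.

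The function $\widetilde\psi_m$ is upper semicontinuous. So is $\psi_m$, being a maximum over a compact set of an infimum of continuous functions. Moreover, $\psi(A)<1$ implies that $A$ is nonsingular. Hence Assumption~\ref{ass} holds near $x^*$ in (a) and on the compact level set in (b). Theorems~\ref{thm:local} and~\ref{thm:global} apply, and $\limsup_j\sigma_j\le\psi(J_f(x^*))$.
\end{proof}

For nlGMRESR, no weaker condition on $A=J_f(x^*)$ suffices. If $A$ is nonsingular and $\psi_m(A)=1$, then for $f(x)=A(x-x^*)$ there are starting points arbitrarily close to $x^*$ with $\hp_0=0$.

\subsection{Problems with singular Jacobian}
Near a singular root, we need inner steps that are not too long. We first prove a general result, in which the finite-length argument follows the pattern of \cite{AMA}. Afterwards we show that standard solvers satisfy its hypothesis.

\begin{proposition}\label{prop:short}
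Let $f(x^*)=0$, and let $J_f$ be Lipschitz continuous near $x^*$. Suppose that there are $\sigma\in(0,1)$, $M>0$ and $\vartheta\in(0,\frac12]$ such that
\begin{equation}\label{eq:inner}
\|r_j-J_j\hp_j\|\le\sigma\|r_j\|,\qquad\|\hp_j\|\le M\|r_j\|^\vartheta
\end{equation}
whenever $x_j$ lies in a fixed neighborhood of $x^*$. Then, from every $x_0$ sufficiently close to $x^*$, the damped method converges to a root $\bar x$, and $\|x_j-\bar x\|\le M_1\|r_j\|^\vartheta$ with $M_1$ independent of $j$ and $x_0$. The residuals converge r-linearly if $\vartheta=\frac12$, and $\|r_j\|=\cO(j^{-1/(1-2\vartheta)})$ otherwise.
\end{proposition}
\begin{proof}
Let $\cB$ be a closed ball with center $x^*$ and radius $R$ on which \eqref{eq:inner} holds, and let $J_f$ have Lipschitz constant $\Lambda>0$ on the ball of radius $2R$. Put $M'=M/(1-\sigma)$ and $\gamma=\sqrt{1-\sigma^2}$. Assume $\|r_0\|\le1$ and $M'\|r_0\|^\vartheta\le R$. For now, consider only the steps $j$ with $x_0,\dots,x_j\in\cB$. The constants $K_1,K_2,K_3$ below do not depend on $x_0$.

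At a restart, $\|\hv_j\|\ge(1-\sigma)\|r_j\|$, so $\|d_j\|\le M'\|r_j\|^\vartheta$. Furthermore,
\[
\zeta_j=\|y_j\|^2\ge\gamma^2\|r_j\|^2,\qquad\|e_j(\alpha)\|\le\tfrac12\alpha\Lambda M'^2\|r_j\|^{2\vartheta}\quad(0\le\alpha\le1).
\]
Thus Lemma~\ref{lem:ls} applies with $\bar\alpha=c_2\|r_j\|^{1-2\vartheta}$, where $c_2=\min\{1,\gamma^2/(4\Lambda M'^2)\}$. Take $N$ and $\chi$ from Lemma~\ref{lem:run} with $\rho_0=1$, and put $\chi'=\min\{\chi,c_1c_2\gamma^2/4\}$. Any $N$ consecutive steps either contain a restart or are all ordinary. In both cases,
\begin{equation}\label{eq:block}
\|r_{s+N}\|^2\le\big(1-\chi'\|r_{s+N}\|^{1-2\vartheta}\big)\|r_s\|^2 .
\end{equation}

For $i\ge0$, let $b_i=2^{-i}\|r_0\|$, and let phase $i$ consist of the steps with $b_i/2<\|r_j\|\le b_i$. If it has more than $lN$ steps, then \eqref{eq:block} gives $\frac14\le(1-\chi'(b_i/2)^{1-2\vartheta})^l$. Hence its number of steps satisfies
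\begin{equation}\label{eq:count}
n_i\le K_1b_i^{2\vartheta-1}.
\end{equation}
Summing \eqref{eq:decrease} over the phase gives $\sum\alpha_j\le4/(c_1\gamma^2)$ for its restarts and $\sum\alpha_j^2\|y_j\|^2\le b_i^2/c_1$ for its ordinary steps. By Lemma~\ref{lem:fade}, the Cauchy--Schwarz inequality and \eqref{eq:count}, the total length of the steps in phase $i$ is at most
\[
\frac{4M'b_i^\vartheta}{c_1\gamma^2}+Tb_i\sqrt{n_i/c_1}\le K_2b_i^\vartheta .
\]
So the phases $i,i+1,\dots$ together have length at most $K_3b_i^\vartheta$. If $\|x_0-x^*\|+K_3\|r_0\|^\vartheta\le R$, the iterates therefore never leave $\cB$, and they converge to some $\bar x$. All phases are finite, so $f(\bar x)=0$. If step $j$ belongs to phase $i$, then $\|x_j-\bar x\|\le K_3(2\|r_j\|)^\vartheta$ and $j<n_0+\dots+n_i$. By \eqref{eq:count}, this sum is at most $K_1(i+1)$ for $\vartheta=\frac12$ and is $\cO(b_i^{2\vartheta-1})$ otherwise. Since $\|r_j\|\le b_i$, the rates follow.
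\end{proof}

Recall that the $m$th GMRES and LSQR \cite{PS} iterates for $Ap=r$ minimize $\|r-Ap\|$ over $\cK_m(A,r)$ and $\cK_m(A^TA,A^Tr)$, respectively. The next lemma is a finite-dimensional form of the regularizing effect of the discrepancy principle, which is due to Nemirovskii \cite{Nem}; see also \cite{Han}. We include a direct proof.

\begin{lemma}\label{lem:disc}
Let $A\in\RR^{n,n}$, $r\ne0$ and $\sigma\in(0,1)$, and suppose that $\|r-A\bar p\|\le\frac\sigma2\|r\|$ for some $\bar p$. Then LSQR has an iterate with relative residual at most $\sigma$, and the first such iterate $\hp$ satisfies $\|\hp\|\le\Gamma\|\bar p\|$, where $\Gamma$ depends only on $n$ and $\sigma$. The same holds for GMRES if $A$ is symmetric.
\end{lemma}
\begin{proof}
Let $A$ be symmetric, and scale so that $\|r\|=\|\bar p\|=1$. After at most $n$ steps, GMRES attains $\min_p\|r-Ap\|\le\sigma/2$. So $\hp$ exists and has an index $m\le n$. Write $\hp=q(A)r$ and $\pi(\lambda)=1-\lambda q(\lambda)$, with $\deg\pi\le m$. Fix $G\ge3$ such that
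\[
(1+1/G)^n\le2,\qquad(1+1/G)^n(\sigma/2+G^{-2})+1/(G-1)\le\sigma .
\]
Among the $n+1$ disjoint annuli $\{z\in\mathbb C:a/G\le|z|<Ga\}$ with $a=G^{-2l}$, $l=1,\dots,n+1$, one contains no zero of $\pi$. Fix this $a$. Factor $\pi=\pi_0\pi_1$ into real polynomials with value $1$ at zero, where the zeros of $\pi_0$ have modulus less than $a/G$ and those of $\pi_1$ have modulus at least $Ga$. Let $E$ be the spectral projector of $A$ for $[-a,a]$. Then $\|Er\|\le\sigma/2+\|EA\bar p\|\le\sigma/2+G^{-2}$, and $|\pi_1|\le(1+1/G)^n$ on $[-a,a]$.

If $\pi_0$ were not constant, we would have $|\pi_0|\ge G-1$ on $\RR\setminus[-a,a]$, and so
\[
\|\pi_1(A)r\|\le(1+1/G)^n\|Er\|+\|\pi(A)r\|/(G-1)\le\sigma .
\]
As $\deg\pi_1<m$, this contradicts the minimality of $m$. Thus $\pi=\pi_1$. Expanding the product shows that $|q|\le((1+1/G)^n-1)/a\le1/a$ on $[-a,a]$. Therefore $\|E\hp\|\le1/a$, while $\|(I-E)\hp\|\le\|A\hp\|/a\le2/a$. This gives $\|\hp\|\le3G^{2n+2}$.

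For LSQR, apply this result to the symmetric matrix $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$, the right-hand side $(r,0)$ and the vector $(0,\bar p)$. The $m$th Krylov space is $\cK_{\lceil m/2\rceil}(AA^T,r)\times\cK_{\lfloor m/2\rfloor}(A^TA,A^Tr)$. The residual is minimized over it by $(0,p)$, where $p$ is the LSQR iterate of index $\lfloor m/2\rfloor$.
\end{proof}

Let $\cN$ and $\cX$ be the null space and the range of $A=J_f(x^*)$. If $f$ is $C^2$ near $x^*$, let $H$ be its second derivative at $x^*$. The second-order condition that we use is
\begin{equation}\label{eq:second}
H(z,z)\notin\cX\qquad\text{for all }z\in\cN\setminus\{0\}.
\end{equation}

\begin{theorem}\label{thm:singular}
Let $f(x^*)=0$ and $\sigma\in(0,1)$. Let the subroutine return the first LSQR or GMRES iterate for $J_jp=r_j$ with relative residual at most $\sigma$. Suppose that one of the following holds.
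\begin{enumerate}
\item[(a)] The map $f$ is real analytic near $x^*$. The solver is LSQR, or it is GMRES and $J_f$ is symmetric near $x^*$.
\item[(b)] The map $f$ is $C^2$ near $x^*$ and satisfies \eqref{eq:second}. The solver is as in (a).
\item[(c)] The map $f$ is $C^2$ near $x^*$ and satisfies \eqref{eq:second}, $\dim\cN=1$, and $\RR^n=\cN\oplus\cX$. The solver is GMRES.
\end{enumerate}
Then, from every $x_0$ in a neighborhood of $x^*$, the damped method is well defined and converges to a root $\bar x$. In case (a), $\|x_j-\bar x\|=\cO(j^{-\omega})$ for some $\omega>0$. In cases (b) and (c), $\bar x=x^*$ and the convergence is r-linear.
\end{theorem}
\begin{proof}
We verify \eqref{eq:inner} and apply Proposition~\ref{prop:short}. In cases (a) and (b), by Lemma~\ref{lem:disc}, it suffices to find for every $x$ near $x^*$ with $f(x)\neq0$ a vector $\bar p$ such that
\begin{equation}\label{eq:witness}
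\|f(x)+J_f(x)\bar p\|\le\tfrac\sigma2\|f(x)\|
\end{equation}
and $\|\bar p\|=\cO(\|f(x)\|^\vartheta)$.

\emph{Case (a).} We adapt Kurdyka's proof of the gradient inequality \cite{Kur}. We use three facts about globally subanalytic sets and maps, which include the restrictions of analytic maps to closed balls \cite{vdD,vdDM}. They are closed under first-order definitions. Every such family of nonempty sets has a globally subanalytic selection. Finally, a bounded globally subanalytic function on $(0,t_0)$ is, for small $t$, a convergent power series in $t^{1/l}$ for some $l\in\mathbb N$.

Let $\cB$ be a closed ball around $x^*$ inside the domain of analyticity. We may assume that $f\not\equiv0$ on $\cB$, so that $\|f\|$ takes every small positive value there. For $x\in\cB$ with $f(x)\ne0$, let $\mu(x)\in(0,1]$ be the minimum of $1$ and the least norm of a solution of \eqref{eq:witness}, with $\mu(x)=1$ if there is no solution. Put
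\[
\Phi(t)=\sup\{\mu(x):x\in\cB,\ \|f(x)\|=t\}.
\]
Select a globally subanalytic curve $x(t)\in\cB$ with $\|f(x(t))\|=t$ and $\mu(x(t))\ge\Phi(t)/2$. For small $t$, both $x(t)$ and $f(x(t))$ are convergent power series in $t^\vartheta$, where $\vartheta=1/l$ and we may take $l\ge2$. The leading term of $f(x(t))$ is $t$ times a unit vector. Termwise differentiation gives
\[
J_f(x(t))\,tx'(t)=f(x(t))+\cO(t^{1+\vartheta}),\qquad tx'(t)=\cO(t^\vartheta).
\]
Hence $\bar p=-tx'(t)$ solves \eqref{eq:witness} at $x(t)$ for small $t$, and so $\Phi(t)=\cO(t^\vartheta)$. For all $x$ near $x^*$ with $f(x)\ne0$, it follows that $\mu(x)<1$ and $\mu(x)=\cO(\|f(x)\|^\vartheta)$, as required.

\emph{Case (b).} Write $\tx=x-x^*=u+z$ with $z\in\cN$ and $u\perp\cN$. Taylor's theorem gives
\[
f(x)=Au+\tfrac12H(z,z)+o(\|u\|+\|z\|^2),\qquad
J_f(x)(u+\tfrac12z)=Au+\tfrac12H(z,z)+o(\|u\|+\|z\|^2).
\]
By \eqref{eq:second}, $Au+\frac12H(z,z)$ vanishes only for $u=z=0$. It is multiplied by $t^2$ when $(u,z)$ is replaced by $(t^2u,tz)$. Compactness therefore gives
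\begin{equation}\label{eq:growth}
\|u\|+\|z\|^2=\cO(\|f(x)\|)\qquad(x\to x^*).
\end{equation}
Thus $\bar p=-(u+z/2)$ solves \eqref{eq:witness} near $x^*$, and $\|\bar p\|=\cO(\|f(x)\|^{1/2})$. By \eqref{eq:growth}, the root is isolated. As $\|x_0-\bar x\|\le M_1\|r_0\|^{1/2}$, we get $\bar x=x^*$ for $x_0$ close to $x^*$.

\emph{Case (c).} Again \eqref{eq:growth} holds, and the root is isolated. Suppose that \eqref{eq:inner} with $\vartheta=\frac12$ fails for every neighborhood and every $M$. Then there are points $x_i\to x^*$, with residuals $r_i\neq0$, at which either GMRES never meets the tolerance or $\|\hp_i\|>i\|r_i\|^{1/2}$. We may assume that $r_i/\|r_i\|\to\bar r$.

First let $\bar r\in\cX$. The matrix $A$ maps $\cX$ bijectively onto itself. So if $m=\dim\cK_n(A,\bar r)$, the vectors $A\bar r,\dots,A^m\bar r$ are linearly independent, and their span contains $\bar r$. The least squares problems for the first $m$ GMRES iterates thus have full column rank at $(A,\bar r)$. Their solutions depend continuously on the data near this pair, and the $m$th residual vanishes at it. For large $i$, the tolerance is therefore met within $m$ steps, and $\|\hp_i\|=\cO(\|r_i\|)$. This is a contradiction.

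Now let $\bar r\notin\cX$. Let $\phi$ span $\cN$, and let $\widetilde\phi$ span $\cX^\perp$. Then $\|r_i\|=\cO(|\widetilde\phi^Tr_i|)=\cO(\|\tx_i\|^2)$. With \eqref{eq:growth}, this gives $\tx_i=t_i\phi+\cO(t_i^2)$ and $\|r_i\|=\cO(t_i^2)$ for scalars $t_i\to0$. The adjugate of $A$ is $c_3\phi\widetilde\phi^T$ with $c_3\ne0$, so
\[
\det J_f(x_i)=c_3t_i\,\widetilde\phi^TH(\phi,\phi)+o(t_i).
\]
By \eqref{eq:second}, $J_f(x_i)$ is nonsingular for large $i$, with $\|J_f(x_i)^{-1}\|=\cO(1/|t_i|)$. Hence GMRES meets the tolerance, and
$\|\hp_i\|\le2\|J_f(x_i)^{-1}\|\|r_i\|=\cO(\|r_i\|^{1/2})$. This is again a contradiction.
\end{proof}

\begin{remark}
Case (c) includes the singularities of \cite[Assumption~2]{WWM}. Compared with \cite[Theorem~5.6]{WWM}, a neighborhood replaces the cone, and an arbitrary fixed inner tolerance replaces the $\cO(\|f(x_j)\|^2)$ condition on the outer steps. In return, we use restarts and damping, and we do not obtain the limiting ratio $\frac12$ of that theorem.
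\end{remark}

\section{Examples}\label{sec:ex}
\subsection{The convergence factor is attained}
Dr\u{a}g\u{a}nescu and Spinu \cite{DS} used matrices of the form $I+\rho U$, with $U$ unitary, to show that linear Orthomin($k$) need not be faster than Orthomin(1). The same class works for nested methods.

\begin{proposition}\label{prop:sharp}
Let $m,k\in\mathbb N$ and $\sigma\in(0,1)$. There is a matrix $A$ with $\psi_m(A)=\sigma$ such that, for $f(x)=Ax$ and suitable $x_0\neq0$ arbitrarily close to $0$, nlGMRESR($m,k$) has $\|r_j\|=\sigma^j\|r_0\|$ for all $j$. This holds for every $\tau$, with or without damping.
\end{proposition}
\begin{proof}
Let $\rho=\sigma^{1/m}$ and $N=m(k+1)$. Choose $u_0,\dots,u_N\in\RR^{N+1}$ with the positive definite Gram matrix $(\rho^{|a-b|})_{a,b}$. The isometry defined by $u_a\mapsto u_{a+1}$, $a<N$, extends to an orthogonal matrix $U$. Put $A=I-\rho U$ and $g_a=(\rho U)^au_0$ for $a\ge0$. Then $\langle g_a,g_b\rangle=\rho^{2\max\{a,b\}}$ for $|a-b|\le N$, and hence
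\begin{equation}\label{eq:orth}
Ag_a=g_a-g_{a+1}\perp g_b\qquad(a<b\le a+N).
\end{equation}
By homogeneity, it suffices to take $r_0=g_0$. Suppose that $r_i=g_{im}$ for $i\le j$. The space $A\cK_m(A,r_i)$ is spanned by the vectors $Ag_a$ with $im\le a<(i+1)m$. By \eqref{eq:orth}, GMRES gives $\hv_i=g_{im}-g_{(i+1)m}$. Again by \eqref{eq:orth}, $\hv_i$ is orthogonal to $r_j$ and $\hv_j$ for $j-k\le i<j$. Thus all coefficients $\beta_i$ vanish, and $\Pi_jr_j=\hv_j$ whether or not step $j$ is a restart. As $e_j\equiv0$, we have $\alpha_j=1$ and $r_{j+1}=g_{(j+1)m}$. Finally, $\psi_m(A)\le\|(I-A)^m\|=\sigma$, and $r_0$ attains this bound.
\end{proof}

\subsection{The restart cannot be omitted}
We write $x^{(i)}$ for the $i$th component of $x$. For $k\in\mathbb N$ and $n=k+1$, consider
\begin{equation}\label{eq:example}
f(x)=x+g(x^{(1)}),\qquad g(\xi)=(\xi^2,\xi^3,\dots,\xi^{k+2})^T,
\end{equation}
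so that $f(0)=0$ and $J_f(0)=I$.

\begin{proposition}\label{prop:fail}
Apply the undamped nlKrylov($k$) method without restarts to \eqref{eq:example}, with the exact inner solves $\hp_j=J_j^{-1}r_j$. For every $\delta>0$, there is a starting point for which no breakdown occurs in steps $0,\dots,k+1$ and
\[
\|x_0\|,\dots,\|x_{k+1}\|\le\delta,\qquad\|x_{k+2}\|\ge1/\delta .
\]
\end{proposition}
\begin{proof}
Write $\xi_j=x_j^{(1)}$, so that $J_ju=u+u^{(1)}g'(\xi_j)$. Since $\hv_j=r_j$, the entries of $y_j$ are Gram--Schmidt coefficients of $\hv_j$. In the absence of breakdown, therefore,
\begin{equation}\label{eq:exact}
d_j=J_j^{-1}r_j\quad(j<k),\qquad d_j=J_j^{-1}r_j-(v_{j-k}^Tr_j)\,p_{j-k}\quad(j\ge k).
\end{equation}
Let $\xi_0=t>0$ be small. The first $k$ steps are Newton steps, and for $j<k$ they give
\[
\xi_{j+1}=\frac{\xi_j^2}{1+2\xi_j},\qquad f(x_{j+1})=\int_{\xi_{j+1}}^{\xi_j}(\xi-\xi_{j+1})\,g''(\xi)\,d\xi .
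\]
Thus $x_1,\dots,x_k$ depend only on $t$. The vectors $r_1,\dots,r_k$ are linearly independent. Otherwise, a nontrivial combination of the first $k$ components of $g''$, which is a nonzero polynomial of degree less than $k$, would vanish in each of the $k$ intervals $(\xi_{j+1},\xi_j)$.

Let $b=r_1/r_1^{(1)}$. The integral formula gives $b^{(2)}=2t+\cO(t^2)$, $b=(1,0,\dots,0)^T+\cO(t)$, and $f(x_k)=\xi_k(b+\cO(t))$. For a vector $u$ with $u^{(1)}=0$, to be chosen below, take
\[
x_0=(t+t^2)b+\varepsilon u-g(t),\qquad\text{so that}\qquad \xi_0=t,\quad f(x_0)=(t+t^2)b+\varepsilon u .
\]
As $\varepsilon\to0$, we have $v_0\to-b/\|b\|$. By \eqref{eq:exact}, $x_{k+1}$ tends to
\[
\bar x=x_k+J_k^{-1}r_k+\omega J_0^{-1}b,\qquad\omega=b^Tf(x_k)/\|b\|^2=\xi_k(1+\cO(t)),
\]
which does not depend on $u$. Here $\bar x^{(1)}-\xi_k=\cO(t\xi_k)$ and $\xi_k\le t^2$. Expanding $f$ at $x_k$ gives
\[
f(\bar x)=\omega\Big(b+\frac{g'(\xi_k)-g'(t)}{1+2t}\Big)+\cO(t^4\xi_k).
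\]
It follows that $b^Tf(\bar x)=\xi_k(1+\cO(t))$ and $f(\bar x)^{(2)}-b^{(2)}f(\bar x)^{(1)}=\xi_k(t^2+\cO(t^3))$. So for small $t$, the vector $f(\bar x)$ is neither orthogonal nor parallel to $b$.

Fix such a $t$, and let $u^\perp$ denote the component of $u$ orthogonal to $b$. Choose $u$ with
\[
u\notin\spann\{r_1,\dots,r_k\},\qquad\langle u^\perp,f(\bar x)\rangle\ne0 .
\]
Each condition excludes a hyperplane that contains $b$, so we can also arrange $u^{(1)}=0$. For small $\varepsilon>0$, the vectors $r_0,\dots,r_k$ are then linearly independent, and $\nu_{k+1}=|v_0^Tr_{k+1}|\ne0$. Hence there is no breakdown. As $\varepsilon\to0$, we have $\nu_1\to0$, whereas
\[
\nu_1p_1=J_1^{-1}r_1-(v_0^Tr_1)J_0^{-1}v_0\to(J_1^{-1}-J_0^{-1})r_1 .
\]
The first component of this limit is nonzero because $\xi_1\neq t$. Thus $\|p_1\|\to\infty$. Up to sign, $v_1$ tends to $u^\perp/\|u^\perp\|$, so $|v_1^Tr_{k+1}|$ has a positive limit. By \eqref{eq:exact}, $\|x_{k+2}\|\to\infty$, while $x_0,\dots,x_{k+1}$ have limits of size $\cO(t)$.
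\end{proof}

Multiply \eqref{eq:example} by a smooth function that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. For $\delta\le\frac12$, the iteration then ends at the distant root $x_{k+2}$. It is thus not locally convergent to the root $0$, although its inner residuals vanish.

\begin{remark}\label{rem:stall}
Condition \eqref{eq:old} can fail under the hypotheses of Theorem~\ref{thm:local}. Take $k=1$ and $\varepsilon=0$ above, so that $r_1$ is parallel to $v_0$. In step $1$, let the subroutine produce $\hv_1=r_1+\sigma\|r_1\|v$, where $\sigma\in(0,1)$ and $v\perp v_0$ is a unit vector. Its relative residual is $\sigma$, and $w_1=\cO(1/\sigma)$ uniformly for small $t$. For large $\tau$, the step is ordinary, with $v_1=v$ and $y_1=0$. Hence $x_2=x_1$, and the left side of \eqref{eq:old} equals $1$.
\end{remark}

\section{Conclusion and future work}
With automatic restarts, \textit{nlKrylov} methods converge at roots with nonsingular Jacobian under the same inner stopping test as inexact Newton methods. The convergence is local without damping and global, in the sense of Theorem~\ref{thm:global}, with damping. If the inner solver is stopped at a fixed tolerance, the damped method also converges from full neighborhoods of the singular roots in Theorem~\ref{thm:singular}.

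Our bounds are worst-case bounds. They do not explain the acceleration that the stored directions often give in practice, and we have not optimized the constants. The adaptive linear updates of \cite[\S6.1]{WWM} and finite difference Jacobians remain to be analyzed. We also do not know whether Theorem~\ref{thm:singular}(b) extends to GMRES for nonsymmetric Jacobians with $\RR^n=\cN\oplus\cX$ and $\dim\cN>1$.

\end{document}
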